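# A DIRECT PROOF OF THE LIPSCHITZ r-CONTINUITY OF THE APPROXIMATE SUBDIFFERENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Let $f$ be a proper function on a real normed space, having a subgradient of norm at most $r_0$ at each point of a set $S$. For $f$ convex on a Banach space and $r\ge r_0$, Hiriart-Urruty proved a Lipschitz estimate in $(x,\varepsilon)$, for $x\in S$ and $\varepsilon>0$, on the part of $\partial_\varepsilon f(x)$ lying in the ball of radius $r$. We derive this estimate from the definition of $\partial_\varepsilon f$ by a single convex combination, without using convexity of $f$ or completeness of the space. The resulting bound is sharper, and convex functions on the real line attain it for all values of the parameters.

## 0. Purpose and scope.

The subdifferential of a convex function can jump, as that of $x\mapsto|x|$ does at the origin. Allowing an error $\varepsilon>0$ in the subgradient inequality removes the jumps. Asplund and Rockafellar [1] showed that, for a lower-semicontinuous convex function on a Banach space, $\partial_\varepsilon f(x)$ is Hausdorff-continuous in $(x,\varepsilon)$ when $x$ is interior to the domain and $\varepsilon>0$. For finite convex functions on $\mathbf R^n$, Nurminskii [8] obtained a local Lipschitz estimate in $x$.

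Hiriart-Urruty [5] then covered unbounded $\varepsilon$-subdifferentials by means of the $r$-distance

$$h_r(C,D)=h(C\cap rB^*,\,D\cap rB^*),$$

where $h$ is the Hausdorff distance and $B^*$ the closed dual unit ball. His main result [5, Theorem 3.3] concerns a proper convex function $f$ on a Banach space, a set $S\subset\operatorname{dom}f$ and a number $r_0>0$ such that

$$\partial f(x)\cap r_0B^*\neq\emptyset\quad\text{for every }x\in S. \tag{H}$$

It provides, for each $r\ge r_0$, a constant $k_r$ with

$$h_r(\partial_\varepsilon f(x),\partial_{\varepsilon'}f(x'))\le\frac{k_r}{\min(\varepsilon,\varepsilon')}\bigl(\|x-x'\|+|\varepsilon-\varepsilon'|\bigr) \tag{0.1}$$

for all $x,x'\in S$ and $\varepsilon,\varepsilon'>0$.

The proof in [5] replaces $f$ by its infimal convolution with $r\|\cdot\|$ and identifies the $\varepsilon$-subdifferential of that function through conjugates. It then estimates $\varepsilon$-directional derivatives and returns to sets by Hörmander's formula. The textbook treatment of Lipschitz convex functions on $\mathbf R^n$ [6, Theorem XI.4.1.3] also works with support functions.

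Other routes lead to related estimates. Attouch and Wets [2] proved that the $\varepsilon$-minimizers of a convex function have a Lipschitz dependence on the function, measured by epigraphical distances; this bears on $\varepsilon$-subgradients after conjugation. Burachik and Svaiter [3] used convex combinations to obtain Lipschitz continuity of the enlargement of a maximal monotone operator, in the interior of its domain. Closest to the present note is the proof of Nurminski and Uryasev [7, Theorem 4], which treats the dependence on $\varepsilon$ for a *fixed* $x$ in finite dimensions. It starts by combining $\partial_\varepsilon f(x)$ with $\partial f(x)$, and goes on with a cancellation law and a generalized difference of convex sets.

Our proof moves an $\varepsilon$-subgradient at $x$ a short way toward an exact subgradient at $x'$, and checks that the result is an $\varepsilon'$-subgradient at $x'$. Two classical ideas are involved. Changing the base point of a subgradient inequality at the price of an error term is the principle of the transportation formula [6, § XI.4.2]. Moving toward a point where a convex inequality is strict is the device behind Robinson's error bound [9], and is also the first step in [7]. Our observation is that *one and the same subgradient*, supplied by (H), does both jobs. Hence $x$, $\varepsilon$ and the truncation are handled together, with no auxiliary function, no conjugate or support function, no separation theorem and no preliminary lemma.

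Part I contains the definitions and an example. Part II proves (0.1) in a sharper form and shows that this form is exact. Part III deduces the untruncated estimates of [5] and [8].

## I. Definitions and an example.

Throughout, $E$ is a real normed space with closed unit ball $B$, and $E^*$ is its dual, with norm $\|\cdot\|_*$. A function $f:E\to\mathbf R\cup\{+\infty\}$ is *proper* if the set $\operatorname{dom}f$ where it is finite is nonempty. For $x\in\operatorname{dom}f$ and $\varepsilon\ge0$, the set $\partial_\varepsilon f(x)$ consists of the $p\in E^*$ such that

$$f(y)-f(x)\ge\langle p,y-x\rangle-\varepsilon\quad\text{for all }y\in E, \tag{1.1}$$

and $\partial f(x)=\partial_0f(x)$. For nonempty bounded sets $C,D\subset E^*$,

$$h(C,D)=\max\Bigl\{\sup_{p\in C}\inf_{p'\in D}\|p-p'\|_*,\ \sup_{p'\in D}\inf_{p\in C}\|p-p'\|_*\Bigr\}.$$

The following example is needed only for the exactness of the bound.

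EXAMPLE. Let $0<r_0\le r$ and $\rho=r+r_0$, and define $g(y)=\max(r_0y,-ry)$ on $\mathbf R$. For $x>0$, condition (1.1) reads

$$\inf_{y}\{g(y)-py\}\ge(r_0-p)x-\varepsilon .$$

The infimum is $0$ if $-r\le p\le r_0$, and $-\infty$ otherwise. Therefore

$$\partial_\varepsilon g(x)=[\,r_0-\min(\rho,\varepsilon/x),\ r_0\,]\subset[-r,r]. \tag{1.2}$$

In particular, $g$ satisfies (H) on $S=\,]0,+\infty[$.

## II. Lipschitz r-continuity by one convex combination.

THEOREM 2.1. *Let $f$ be a proper function on $E$ satisfying* (H) *for some $S\subset\operatorname{dom}f$ and $r_0>0$. Let $r\ge r_0$ and $\rho=r+r_0$. Then, for all $x,x'\in S$ and $\varepsilon,\varepsilon'>0$,*

$$h_r(\partial_\varepsilon f(x),\partial_{\varepsilon'}f(x'))\le\rho\,\frac{\rho\|x-x'\|+|\varepsilon-\varepsilon'|}{\rho\|x-x'\|+\max(\varepsilon,\varepsilon')}. \tag{2.1}$$

*In particular,* (0.1) *holds with $k_r=\max(\rho,\rho^2)$.*

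PROOF. Both truncated sets are nonempty by (H). Put

$$\delta=\rho\|x-x'\|,\qquad t=\frac{\min(\varepsilon,\varepsilon')}{\delta+\max(\varepsilon,\varepsilon')}\in\,]0,1].$$

Take $p\in\partial_\varepsilon f(x)\cap rB^*$ and $q\in\partial f(x')\cap r_0B^*$, so that $\|p-q\|_*\le\rho$. For every $y\in E$,

$$f(y)-f(x')\ge\langle q,y-x'\rangle. \tag{2.2}$$

Adding (2.2), written at $y=x$, to (1.1) gives

$$f(y)-f(x')\ge\langle p,y-x'\rangle-\langle p-q,x-x'\rangle-\varepsilon\ge\langle p,y-x'\rangle-(\delta+\varepsilon). \tag{2.3}$$

Average (2.3) and (2.2) with weights $t$ and $1-t$. Since $t(\delta+\varepsilon)\le\varepsilon'$, the point $p'=tp+(1-t)q$ belongs to $\partial_{\varepsilon'}f(x')$. It also lies in $rB^*$, and $\|p-p'\|_*\le\rho(1-t)$, which is the right-hand side of (2.1). Exchanging $(x,\varepsilon)$ and $(x',\varepsilon')$ leaves $t$ unchanged and completes the proof. ∎

Nothing is lost in this computation, as the next statement shows.

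PROPOSITION 2.2. *Let $0<r_0\le r$, $\varepsilon\ge\varepsilon'>0$ and $d\ge0$. For the convex function $g$ of Part I, there are $x,x'>0$ with $|x-x'|=d$ at which* (2.1) *is an equality. Moreover, $\max(\rho,\rho^2)$ is the least constant $k_r$ for which $g$ satisfies* (0.1) *on $]0,+\infty[$.*

PROOF. Take $x=\varepsilon/\rho$ and $x'=x+d$. By (1.2), the sets $\partial_\varepsilon g(x)$ and $\partial_{\varepsilon'}g(x')$ are subintervals of $[-r,r]$ with the same right endpoint. Their lengths are $\rho$ and $\rho\varepsilon'/(\rho d+\varepsilon)$. Their $r$-distance is the difference of these lengths, namely

$$\rho\,\frac{\rho d+\varepsilon-\varepsilon'}{\rho d+\varepsilon},$$

which is the bound in (2.1).

Now suppose that (0.1) holds for $g$. Taking $\varepsilon'=\varepsilon$ and letting $d\downarrow0$ gives $k_r\ge\rho^2$. Taking $d=0$ and letting $\varepsilon'\uparrow\varepsilon$ gives $k_r\ge\rho$. ∎

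REMARK. For $r=r_0$, the constant $k_r$ is $\max(2r,4r^2)$. This is the value found in the proof of [5, Theorem 3.2], which is therefore optimal for an estimate of the form (0.1). The gain in (2.1) comes from the larger denominator and, when $r>r_0$, from replacing $2r$ by $r+r_0$.

## III. Removing the truncation.

To apply Theorem 2.1 without a truncation, one needs subgradients to exist and $\varepsilon$-subgradients to be bounded. For existence we use a standard fact [4, Chapter I, Propositions 2.5 and 5.2]: *a proper convex function which is bounded above on a nonempty open set is continuous, and has a nonempty subdifferential, at every interior point of its domain.* For boundedness, (1.1) with $y=x+\lambda u$ gives

$$\|p\|_*\le\frac1\lambda\Bigl(\sup_{u\in B}f(x+\lambda u)-f(x)+\varepsilon\Bigr)\quad\text{for }p\in\partial_\varepsilon f(x),\ \lambda>0. \tag{3.1}$$

The first consequence contains [5, Theorem 3.2].

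COROLLARY 3.1. *Let $f:E\to\mathbf R$ be convex and Lipschitz with constant $L>0$. Then, for all $x,x'\in E$ and $\varepsilon,\varepsilon'>0$,*

$$h(\partial_\varepsilon f(x),\partial_{\varepsilon'}f(x'))\le\frac{2L}{\max(\varepsilon,\varepsilon')}\bigl(2L\|x-x'\|+|\varepsilon-\varepsilon'|\bigr). \tag{3.2}$$

PROOF. Letting $\lambda\to+\infty$ in (3.1) shows that $\partial_\varepsilon f(x)\subset LB^*$ for all $x\in E$ and $\varepsilon\ge0$. Since $\partial f(x)$ is nonempty, Theorem 2.1 applies with $S=E$ and $r=r_0=L$, and the truncation has no effect. ∎

The second contains Nurminskii's estimate, in the form given in [5, Corollary 3.4].

COROLLARY 3.2. *Let $f$ be a proper convex function on $E$, bounded above on a nonempty open set. Let $K$ be a compact subset of $(\operatorname{dom}f)^\circ$ and let $\bar\varepsilon>0$. Then there is $L>0$ such that* (3.2) *holds for all $x,x'\in K$ and $\varepsilon,\varepsilon'\in\,]0,\bar\varepsilon]$.*

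PROOF. Since $f$ is continuous on $(\operatorname{dom}f)^\circ$ and $K$ is compact, there are $M,\eta>0$ with $|f|\le M$ on $K+\eta B$. Put $L=(2M+\bar\varepsilon)/\eta$. By (3.1) with $\lambda=\eta$, we have $\partial_\varepsilon f(x)\subset LB^*$ for $x\in K$ and $0\le\varepsilon\le\bar\varepsilon$. As $\partial f(x)$ is nonempty for $x\in K$, Theorem 2.1 applies with $S=K$ and $r=r_0=L$, and again the truncation has no effect. ∎
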